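\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The Strong Converse Threshold of Semantic Private Information Retrieval with Fixed-Length Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much decoding error is needed to exceed the capacity of semantic private information retrieval (PIR). In this problem, $N\geq2$ non-colluding databases hold copies of $K$ independent uniform messages with lengths $L_1\geq\dots\geq L_K$ and popularities $p_1,\dots,p_K$. The optimal zero-error download is known to be $\sum_k L_k/N^{k-1}$, whatever the popularities. We keep privacy perfect, consider one-round schemes with fixed-length answers and long messages, and allow a non-vanishing error probability. For all lengths and popularities, we find the exact threshold $\eps^*$ such that no scheme with average error below $\eps^*$ exceeds the capacity, while a binary linear scheme with average error $\eps^*$ does. For distinct lengths, $\eps^*=\min_k p_k/N^{K-k}$. For classical PIR, with equal lengths and popularities, $\eps^*=(N-1)/(N^K-1)$. Beyond the threshold, we find the optimal download for every vector of error probabilities when each message is at least $N$ times as long as all subsequent messages together. For equal lengths, we find it whenever the error probabilities sum to an integer. Finally, we show that $\eps^*$ governs the second-order download of compressible memoryless messages with distinct entropies, at errors below $\eps^*$.
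\end{abstract}

\section{Introduction}

Private information retrieval (PIR), introduced in \cite{chor}, lets a user fetch one of $K$ messages from $N$ replicated databases while hiding its index from each of them. The capacity, which is the best ratio of message size to download, was found in \cite{sj}. It has since been determined in many variants, including colluding databases \cite{robust} and coded storage \cite{coded}. Vithana, Banawan and Ulukus \cite{semantic} introduced semantic PIR, where the messages have lengths $L_1\geq\dots\geq L_K$ and prior probabilities $p_1,\dots,p_K$. They showed that the optimal download and the capacity are
\begin{align}\label{Dstar}
D^*=\sum_{k=1}^K\frac{L_k}{N^{k-1}},\qquad C=\frac{\E[L]}{D^*},\qquad\text{where }\E[L]=\sum_{k=1}^Kp_kL_k.
\end{align}
Reference \cite{semT} extends this result to colluding databases.

The result \eqref{Dstar} assumes that every retrieval succeeds, and for this reason the priors do not appear in $D^*$. A user who tolerates occasional failures might hope to download less. For classical PIR, an error probability that vanishes with the message length is known not to help \cite{robust,multiround}; the term $\eps$-error in those works and in \cite{byz} has this meaning. At a constant error probability, Fano's inequality leaves room for a gain, however small the constant is. A strong converse is known for quantum PIR \cite{quantum}, but there the capacity is $1$ and the proof does not use privacy. Leaky and weakly private retrieval \cite{leaky,weak} relax privacy instead of correctness. To our knowledge, it has been open whether a strong converse holds at the capacity \eqref{Dstar}, even for equal lengths.

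In this paper, we settle this question for fixed-length answers, for all lengths and priors. Let $\eps_k$ be the error probability allowed for message $k$. We show that the download can be reduced below $D^*$ if and only if
\begin{align}
N^{K-1}\eps_1+N^{K-2}\eps_2+\dots+\eps_K\geq1,
\end{align}
where messages of equal length are listed by increasing $\eps_k$. Thus the capacity is unchanged on an initial interval of average error probabilities and jumps at an explicit threshold $\eps^*$. With uniform priors, abandoning one message costs error $1/K$, whereas $\eps^*$ is exponentially small in $K$.

We have three further results: 1) When $L_k\geq N\sum_{j>k}L_j$ for all $k$, we determine the optimal download for every error vector. 2) For equal lengths, we prove a lower bound that is tight whenever $\sum_k\eps_k$ is an integer, and we find the height of the first jump for two databases and uniform priors. 3) For compressible memoryless messages with distinct entropies, we find the second-order term of the download at every positive error below $\eps^*$. For general lengths, we do not determine the capacity beyond the threshold.

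The closest work in technique is that of Sun and Jafar on locally decodable codes \cite{ldc}. They construct a fixed-length capacity-achieving code on an $N^K$-point grid, which can be viewed as a union of translates of the code in \cite{tsc}. They also show that the capacity bound holds as long as every answer can be used to decode every message. Our first scheme removes queries from their grid and redistributes the savings. Our converse replaces their entropy inequality \cite[Lemma~1]{ldc} by a pointwise one, in the information spectrum style of \cite{vh}, and then tracks its probability of failure from message to message.

\section{Problem Formulation}

There are $N\geq2$ non-colluding databases, each storing $W=(W_1,\dots,W_K)$, where $K\geq2$. The messages are independent, and $W_k$ is uniform on $\{0,1\}^{L_k}$, with $L_1\geq\dots\geq L_K>0$. Message $k$ is requested with probability $p_k>0$. Logarithms are to base $2$ unless indicated.

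The user has private randomness $F$, independent of $W$. To request $W_k$, it sends database $n$ a query $Q_n^{[k]}$, which is a function of $(k,F)$ with values in a finite set. The database returns
\begin{align}
A_n^{[k]}=\varphi_n(Q_n^{[k]},W)\in\{0,1\}^{\ell},
\end{align}
where $\varphi_n$ is an arbitrary function. The download is $N\ell$. This is the maximum download formulation of \cite{ldc}, and it includes the deterministic scheme of \cite{semantic}. Shorter answers are padded to $\ell$ bits.

\textbf{Privacy:} For each $n$, the distribution of $Q_n^{[k]}$ is the same for all $k$.

\textbf{Error:} The user computes an estimate $\hat W_k$ from $k$, $F$ and the $N$ answers. We write $e_k=P(\hat W_k\neq W_k)$, where the probability is over $F$ and $W$.

For $\beps\in[0,1]^K$, let $D(\beps)$ be the infimum of the numbers $D$ for which there is a sequence of private schemes with message lengths $\alpha L_1,\dots,\alpha L_K$, where $\alpha\to\infty$, with download at most $\alpha D$, and with $\limsup e_k\leq\eps_k$ for all $k$. The capacity at average error $\bar\eps<1$ is
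\begin{align}
C(\bar\eps)=\sup\Big\{\frac{\E[L]}{D(\beps)}:\ \sum_{k=1}^Kp_k\eps_k\leq\bar\eps\Big\}.
\end{align}
A hard limit on the download is needed for the question to be meaningful. If only the expected download were counted, asking for nothing with probability $\bar\eps$ would already save a fraction $\bar\eps$ of it.

\section{Main Results and Discussions}

Our first result identifies all error vectors at which \eqref{Dstar} can be improved.

\begin{theorem}\label{thm:main}
Let $\beps\in[0,1]^K$. Index the messages so that $L_1\geq\dots\geq L_K$, and so that $\eps_k\leq\eps_{k+1}$ whenever $L_k=L_{k+1}$. Define
\begin{align}
T(\beps)=\sum_{k=1}^KN^{K-k}\eps_k.
\end{align}
Then $D(\beps)=D^*$ if $T(\beps)<1$, and $D(\beps)<D^*$ if $T(\beps)\geq1$.
\end{theorem}

The achievability parts of Theorems~\ref{thm:main}--\ref{thm:equal} are proved in Section~\ref{sec:ach}, and their converse parts in Section~\ref{sec:conv}.

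Call a nonempty set $J$ of messages a \emph{group} if its members have a common length. Let $r(J)$ be the number of strictly shorter messages, and put
\begin{align}
p(J)=\sum_{k\in J}p_k,\qquad \tau_J=\frac{N-1}{N^{r(J)}\,(N^{|J|}-1)}.
\end{align}
With the indexing of Theorem~\ref{thm:main}, let $J_k=\{j\geq k:L_j=L_k\}$. Let $c_k=\eps_k-\eps_{k-1}$ if $k>1$ and $L_{k-1}=L_k$, and let $c_k=\eps_k$ otherwise. Then $c_k\geq0$. Since $\sum_{j\in J_k}N^{K-j}=1/\tau_{J_k}$, we have
\begin{align}\label{decomp}
\beps=\sum_{k=1}^Kc_k\mathbf 1_{J_k},\qquad T(\beps)=\sum_{k=1}^K\frac{c_k}{\tau_{J_k}},
\end{align}
where $\mathbf 1_J$ is the indicator vector of $J$.

\begin{corollary}[Strong Converse Threshold]\label{cor:thr}
Let $\eps^*=\min_J\tau_J\,p(J)$, with the minimum over all groups. Then $C(\bar\eps)=C$ for $\bar\eps<\eps^*$, and $C(\bar\eps)>C$ for $\bar\eps\geq\eps^*$.
\end{corollary}

\begin{proof}
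By \eqref{decomp}, $\sum_kp_k\eps_k=\sum_kc_kp(J_k)\geq\eps^*T(\beps)$. Hence an average error below $\eps^*$ forces $T(\beps)<1$. For a minimizing group $J$, the vector $\tau_J\mathbf 1_J$ has average error $\eps^*$ and $T=1$.
\end{proof}

\begin{remark}
For distinct lengths, every group is a singleton. For equal lengths and priors, the minimum is at $|J|=K$, because $j/(N^j-1)$ decreases in $j$. The two thresholds are, respectively,
\begin{align}
\eps^*=\min_k\frac{p_k}{N^{K-k}}\qquad\text{and}\qquad\eps^*=\frac{N-1}{N^K-1}.
\end{align}
In the first case, it can be best to put all errors on the longest message even when it is the most popular one.
\end{remark}

When the lengths are well separated, we obtain the whole tradeoff.

\begin{theorem}\label{thm:sep}
For all lengths and all $\beps\in[0,1]^K$,
\begin{align}\label{chain}
D(\beps)\geq\max\Big\{\sum_{i=1}^m\frac{L_{k_i}}{N^{i-1}}:\ \sum_{i=1}^mN^{m-i}\eps_{k_i}<1\Big\},
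\end{align}
where the maximum is over lists $(k_1,\dots,k_m)$ of distinct indices, $m\geq0$. Equality holds for every $\beps$ if
\begin{align}\label{sep}
L_k\geq N\sum_{j>k}L_j,\qquad k=1,\dots,K-1.
\end{align}
\end{theorem}

At the other extreme, we have the following result for equal lengths.

\begin{theorem}\label{thm:equal}
Let $L_1=\dots=L_K=L$.
\begin{enumerate}
\item[(a)] With $\kappa=\sum_k(1-\eps_k)$,
\begin{align}\label{kappa}
D(\beps)\geq\frac{NL}{N-1}\Big(1-\frac1{\lceil N^\kappa\rceil}\Big),
\end{align}
and equality holds whenever $\kappa$ is an integer.
\item[(b)] If $N=2$ and the priors are uniform, then
\begin{align}
C(\bar\eps)=\frac{2^K-1}{2(2^K-2)}\qquad\text{for}\quad\frac1{2^K-1}\leq\bar\eps<\frac1{3\cdot2^{K-2}-1}.
\end{align}
\end{enumerate}
\end{theorem}

Reference \cite{semantic} shows that priors are of no use for equal lengths at zero error. The next corollary gives their exact value at $K$ error levels.

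\begin{corollary}
Suppose that the lengths are equal and $p_1\geq\dots\geq p_K$. For $1\leq j\leq K$,
\begin{align}
C(p_{j+1}+\dots+p_K)=\Big(1+\frac1N+\dots+\frac1{N^{j-1}}\Big)^{-1}.
\end{align}
\end{corollary}

\begin{proof}
Serving only the first $j$ messages achieves this rate. Conversely, the error constraint reads $\sum_{k\leq j}p_k\eps_k\leq\sum_{k>j}p_k(1-\eps_k)$. Comparing each $p_k$ with $p_j$ gives $\sum_{k\leq j}\eps_k\leq\sum_{k>j}(1-\eps_k)$, that is, $\kappa\geq j$. Now apply \eqref{kappa}.
\end{proof}

For compressible messages, the threshold matters at arbitrarily small errors. Let $\Phi$ be the standard normal distribution function. The next theorem is proved in Section~\ref{sec:second}.

\begin{theorem}\label{thm:second}
Suppose instead that the independent messages $W_k$ each consist of $\alpha$ i.i.d.\ letters from a finite alphabet. Let the self-information of a letter of $W_k$ have mean $H_k$ and variance $V_k$, where $H_1>\dots>H_K>0$. Put
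\begin{align}
H=\sum_k\frac{H_k}{N^{k-1}},\qquad V=\sum_k\frac{V_k}{N^{2(k-1)}},\qquad\eps^*=\min_k\frac{p_k}{N^{K-k}}.
\end{align}
If $V>0$ and $0<\bar\eps<\eps^*$, the least download of a private scheme with $\sum_kp_ke_k\leq\bar\eps$ is
\begin{align}\label{second}
\alpha H+\sqrt{\alpha V}\,\Phi^{-1}\Big(1-\frac{\bar\eps}{\eps^*}\Big)+O(\log\alpha).
\end{align}
\end{theorem}

\begin{remark}
Without privacy, the second-order term of lossless compression involves $\Phi^{-1}(1-\bar\eps)$; see \cite{kv}. In \eqref{second}, the error is measured in units of $\eps^*$, and the second-order term becomes negative once $\bar\eps>\eps^*/2$.
\end{remark}

\section{Achievability Proof}\label{sec:ach}

We first recall a zero-error scheme, and then give two schemes with errors. All sums of bits are modulo $2$. We scale the lengths so that all counts below are integers, and omit the factor $\alpha$.

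\subsection{The Base Scheme}\label{sec:base}

This scheme applies the codes of \cite{tsc,ldc} to the length differences $L_j-L_{j+1}$, where $L_{K+1}=0$.

\begin{enumerate}
\item \textbf{Queries:} To request $W_k$, draw a uniform point of $\ZN^K$. Send database $n$ this point with $n$ added to its $k$th coordinate. Each query is uniform, so the scheme is private.
\item \textbf{Units:} A \emph{unit of level $j$} consists of $N-1$ bits $w_i(1),\dots,w_i(N-1)$ from each message $W_i$ with $i\leq j$. Set $w_i(0)=0$. Partition all message bits into units, with $\lambda_j=(L_j-L_{j+1})/(N-1)$ units of level $j$.
\item \textbf{Answers:} Each unit of level $j$ is given a \emph{center} $z\in\ZN^j$. On query $q$, its answer bit is $\sum_{i\leq j}w_i(q_i-z_i)$. If $(q_1,\dots,q_j)=z$, this bit is known to be zero and is omitted.
\end{enumerate}

Suppose that all databases use the same center for a unit of level $j\geq k$. Its $N$ answer bits are then $w_k(0),\dots,w_k(N-1)$, in a known order, plus a common bit. Since $w_k(0)=0$, the user recovers the bits of $W_k$ in this unit. This holds for any choice of center.

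The base scheme spreads the centers of level $j$ evenly over $\ZN^j$. Every answer then has length
\begin{align}\label{baselen}
\sum_{j=1}^K\lambda_j(1-N^{-j})=\sum_{j=1}^K(L_j-L_{j+1})\sum_{i=1}^jN^{-i}=\frac{D^*}{N}.
\end{align}
Thus $D(\beps)\leq D^*$ for all $\beps$.

The base scheme also attains \eqref{kappa} for integer $\kappa$. The vector $(1-\eps_k)_k$ is then a convex combination of indicator vectors of $\kappa$-element sets. Draw a set accordingly, independently of the request, announce it, and run the base scheme on its messages. If the desired message is absent, request an arbitrary member and declare an error. For $\kappa=0$, download nothing.

\subsection{Scheme 1: Exceeding the Capacity at the Threshold}\label{sec:s1}

Fix a group $J$. We construct a scheme with error vector at most $\tau_J\mathbf 1_J$ and download below $D^*$. Relabel messages of equal length so that $J=\{a+1,\dots,b\}$ and $L_b>L_{b+1}$. Put $j=b-a$ and $r=K-b$, and write a grid point as
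\begin{align}
q=(x,y,v)\in\ZN^a\times\ZN^j\times\ZN^r.
\end{align}
If $r=0$, the condition $v=0$ is always true. The idea is to tell the databases about one value of $y$ that will usually not be queried, so that no centers are wasted on it.

\begin{enumerate}
\item \textbf{Queries:} Generate the points $(x_n,y_n,v_n)$ as in the base scheme. Every query with $v_n=0$ also carries a \emph{tag} $h_n\in\ZN^j\setminus\{y_n\}$, chosen as follows when $W_k$ is requested.
\begin{itemize}
\item If $k\leq a$, all databases have the same $(y,v)$. When $v=0$, give them a common tag, uniform on $\ZN^j\setminus\{y\}$.
\item If $k>b$, at most one database has $v_n=0$. Give it a uniform tag different from $y_n$.
\item If $k\in J$, all databases have the same $v$, and $Y=\{y_1,\dots,y_N\}$ has $N$ elements. Suppose that $v=0$. With probability $(N^j-N)/(N^j-1)$, give all databases a common tag, uniform outside $Y$. Otherwise, choose each $h_n$ uniformly from $Y\setminus\{y_n\}$ and declare an error.
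\end{itemize}
\item \textbf{Centers of level $b$:} A database without a tag uses the centers of the base scheme. A database with tag $h$ spreads the centers of level $b$ evenly over $\ZN^a\times(\ZN^j\setminus\{h\})$, by a fixed rule that depends only on $h$.
\item \textbf{Balancing:} Define
\begin{align}\label{delta}
g=\frac{\lambda_b}{N^b(N^j-1)},\qquad
\delta=\begin{cases}g,&r=0,\\[2pt]
\min\Big\{\dfrac g{N^r},\dfrac{\lambda_K}{N^K(N^r-1)}\Big\},&r\geq1.\end{cases}
\end{align}
If $r\geq1$, center $\lambda_K/N^K+\delta$ units of level $K$ at each grid point with $v\neq0$, and $\lambda_K/N^K-(N^r-1)\delta$ at each point with $v=0$. These counts are nonnegative and sum to $\lambda_K$. All other centers are unchanged.
\end{enumerate}

\subsubsection{Download and Error of Scheme 1}

Since $y_n\neq h_n$, a tagged answer omits
\begin{align}
\frac{\lambda_b}{N^a(N^j-1)}=\frac{\lambda_b}{N^b}+g
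\end{align}
bits of level $b$. Compared with \eqref{baselen}, it is therefore shorter by $g-(N^r-1)\delta\geq\delta$. An untagged answer is shorter by $\delta$. As $\lambda_b,\lambda_K>0$, the download is at most $D^*-N\delta<D^*$.

If $k>b$, the bits of $W_k$ lie in units of levels above $b$, whose centers do not depend on the tags. If $k\leq b$ and no error is declared, the databases either have no tags or have a common tag, so they use the same centers. In both cases $W_k$ is decoded. An error is declared only for $k\in J$, and with probability
\begin{align}
\frac1{N^r}\cdot\frac{N-1}{N^j-1}=\tau_J.
\end{align}

\subsubsection{Proof of Privacy}

Each grid point is uniform. It remains to check that, given a grid point with $v_n=0$, the tag is uniform on $\ZN^j\setminus\{y_n\}$. This is immediate for $k\notin J$. For $k\in J$, each value outside $Y$ has probability $1/(N^j-1)$. The remaining probability $(N-1)/(N^j-1)$ is divided equally among the $N-1$ values in $Y\setminus\{y_n\}$. Hence the query distribution does not depend on $k$.

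\subsubsection{Achievability in Theorems~\ref{thm:main} and \ref{thm:equal}(b)}

Let $T(\beps)\geq1$. Independently of the request, choose the group $J_k$ with probability $c_k/(\tau_{J_k}T(\beps))$, announce it, and run Scheme~1 for it. By \eqref{decomp}, these probabilities sum to one, and the error vector is at most $\beps/T(\beps)\leq\beps$. The download is the maximum of finitely many numbers below $D^*$.

For equal lengths and $J=\{1,\dots,K\}$, Scheme~1 has error $(N-1)/(N^K-1)$ for every message and download $\frac{NL}{N-1}(1-\frac1{N^K-1})$. Taking $N=2$ gives the rate in Theorem~\ref{thm:equal}(b).

\subsection{Example of Scheme 1: $N=K=2$, $L_1=L_2=3$}

Let $W_1=(a_1,a_2,a_3)$ and $W_2=(b_1,b_2,b_3)$. With tag $(1,1)$, the three remaining grid points have the answers
\begin{align}
S_0=(a_2,\ b_3),\qquad S_1=(a_1,\ a_3+b_3),\qquad S_2=(b_1,\ a_2+b_2).
\end{align}
Here one tag suffices, as Table~\ref{tab:one} shows. Each database sees the three queries with equal probability under either request.

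\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Probability&Request $W_1$&Request $W_2$&Outcome\\\hline
$1/3$&$(S_0,S_1)$&$(S_0,S_2)$&decoded\\
$1/3$&$(S_1,S_0)$&$(S_2,S_0)$&decoded\\
$1/3$&$(S_2,S_2)$&$(S_1,S_1)$&error\\\hline
\end{tabular}
\caption{The answers requested from the two databases. The rate is $3/4$.}\label{tab:one}
\end{table}

With uniform priors, Corollary~\ref{cor:thr} and Theorem~\ref{thm:equal} determine the whole curve in this case: $C(\bar\eps)$ equals $2/3$ on $[0,1/3)$, $3/4$ on $[1/3,1/2)$, and $1$ on $[1/2,1)$.

\subsection{Scheme 2: Separated Lengths}

Assume \eqref{sep} and fix $\beps$. The scheme pays only for a selected list of messages. The other messages are carried in the space freed by failed retrievals of longer ones.

\begin{enumerate}
\item \textbf{Selection:} Set $t_0=0$ and scan $k=1,\dots,K$. Suppose that $i$ messages have been selected so far. If $Nt_i+\eps_k<1$, select $k_{i+1}=k$ and set $t_{i+1}=Nt_i+\eps_k$. Otherwise, skip $k$ and put it in a set $\mathcal P_i$. The final list $(k_1,\dots,k_m)$ has $t_m=\sum_iN^{m-i}\eps_{k_i}<1$, so it is admissible in \eqref{chain}. Moreover,
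\begin{align}\label{skip}
Nt_i\geq1-\eps_k\qquad\text{for }k\in\mathcal P_i.
\end{align}
Messages in $\mathcal P_0$ have $\eps_k=1$ and are never served. If $m=0$, nothing is downloaded.

\item \textbf{Blocks:} Define $\mu_m=0$ and $\mu_{i-1}=(L_{k_i}+\mu_i)/N$. By \eqref{sep},
\begin{align}\label{sizes}
\mu_i\leq\sum_{k>k_i}L_k\leq\frac{L_{k_i}}N\leq\mu_{i-1}.
\end{align}
Split $W_{k_i}$ into block $0$, of $\mu_{i-1}-\mu_i$ bits, and blocks $1,\dots,N-1$, of $\mu_{i-1}$ bits each.

\item \textbf{Slots:} Assign each bit to a slot, going through the messages from $K$ down to $k_1$. Every bit of a skipped message gets a new slot. On reaching $W_{k_i}$, let $\Sigma_i$ be the set of slots created so far. Each was created for a different bit, so $|\Sigma_i|\leq\mu_{i-1}$ by \eqref{sizes}. Every bit of block $0$ gets a new slot. Each nonzero block puts one bit in every slot of $\Sigma_i$, and its other bits get new slots.

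\item \textbf{Answers:} A query is a number $u_0\in[0,1)$. Define its base-$N$ digits and remainders by $d_i=\lfloor Nu_{i-1}\rfloor$ and $u_i=Nu_{i-1}-d_i$. For $i=1,\dots,m$, the query \emph{activates}
\begin{itemize}
\item block $d_i$ of $W_{k_i}$, unless both $d_i=0$ and $Nt_{i-1}\leq u_i<t_i$;
\item all bits of the messages in $\mathcal P_i$, if $u_i<\min\{t_i,1/N\}$.
\end{itemize}
For each slot containing an active bit, the database returns the sum of its active bits. The user regards the other slots as zero.

\item \textbf{Queries:} Draw $u_0$ uniformly. To request $W_{k_i}$, send database $n$ the number obtained by replacing $d_i$ with $d_i+n$ modulo $N$. To request a message in $\mathcal P_i$, keep $d_1,\dots,d_i$ and replace $u_i$ with $u_i+n/N$ modulo $1$.
\end{enumerate}
Only the set of active bits needs to be transmitted, so the query set is finite.

\subsubsection{Download and Error of Scheme 2}

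Let $B_i$ count the slots containing an active bit of a message with index above $k_i$, where $k_0=0$. We prove by downward induction that
\begin{align}\label{invariant}
u_i\geq t_i\quad\Longrightarrow\quad B_i\leq\mu_i.
\end{align}
For $i=m$, the messages in $\mathcal P_m$ are inactive and $B_m=0$. Now suppose that $u_{i-1}\geq t_{i-1}$, so that $\mathcal P_{i-1}$ is inactive. There are three cases.
\begin{itemize}
\item If $d_i\neq0$, the active block covers $\Sigma_i$, and $B_{i-1}=\mu_{i-1}$.
\item If $d_i=0$ and $u_i<t_i$, then $u_i=Nu_{i-1}\geq Nt_{i-1}$. No bit of $W_{k_i}$ is active, and $B_{i-1}\leq|\Sigma_i|\leq\mu_{i-1}$.
\item If $d_i=0$ and $u_i\geq t_i$, then $B_{i-1}\leq\mu_i+(\mu_{i-1}-\mu_i)=\mu_{i-1}$.
\end{itemize}
This proves \eqref{invariant}. Since $t_0=0$, every answer has at most $\mu_0$ bits. The download is $N\mu_0=\sum_iL_{k_i}/N^{i-1}$, which is at most the right side of \eqref{chain}.

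Consider a request for $W_{k_i}$. The other bits in its slots belong either to shorter messages or to nonzero blocks of $W_{k_1},\dots,W_{k_{i-1}}$. Their activity is determined by $u_i$ and $d_1,\dots,d_{i-1}$, which are the same at all databases. Unless $Nt_{i-1}\leq u_i<t_i$, each block of $W_{k_i}$ is active at exactly one database. Adding the answers with digits $d\neq0$ and $0$ then reveals blocks $d$ and $0$, which occupy disjoint slots. The error is at most $t_i-Nt_{i-1}=\eps_{k_i}$.

Next, consider a request for $k\in\mathcal P_i$ with $i\geq1$. The other bits in the slots of $W_k$ belong to nonzero blocks of $W_{k_1},\dots,W_{k_i}$, whose activity is the same at all databases. With probability $\min\{Nt_i,1\}$, the message $W_k$ is active at exactly one database. Adding that answer to any other reveals $W_k$. By \eqref{skip}, the error is at most $\eps_k$.

\subsubsection{Proof of Privacy}

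For uniform $u_0$, the variables $d_1,\dots,d_i,u_i$ are independent and uniform. Both shifts in step~5 preserve their joint distribution. Every database therefore receives a uniform number, whichever message is requested.

\subsection{Example of Scheme 2: $N=K=2$, $L_1=4$, $L_2=1$}

These lengths have the same ratio as in Example~1 of \cite{semantic}. Let $W_1=(a_1,\dots,a_4)$, $W_2=b$ and $\beps=(1/2,0)$. Then $W_1$ is selected, $W_2$ is skipped, and the answers are those in Table~\ref{tab:two}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
&$d_1=0$&$d_1=1$\\\hline
$u_1\geq1/2$&$a_1,\ a_2$&$a_3,\ a_4$\\
$u_1<1/2$&$b$&$a_3+b,\ a_4$\\\hline
\end{tabular}
\caption{A request for $W_1$ uses a random row, and a request for $W_2$ a random column. The two entries are assigned to the databases in random order.}\label{tab:two}
\end{table}

The download falls from $D^*=9/2$ to $4$. All errors are on the long message, while the saving is the entire cost of the short one. With uniform priors, the average error is $\eps^*=1/4$.

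\section{Converse Proof}\label{sec:conv}

In the next two lemmas, the independent messages may be uniform on arbitrary finite sets, with $L_k$ the logarithm of the size of the $k$th set. The lengths need not be ordered.

Fix a private scheme and a list $(k_1,\dots,k_m)$ of distinct indices. For a query $q$ to database $n$, define the conditional distribution
\begin{align}
P_{n,i}(a\mid q)=P\big(\varphi_n(q,W)=a\mid W_{k_1},\dots,W_{k_i}\big).
\end{align}
Writing $Q_n$ and $A_n$ for the actual query and answer, put
\begin{align}
X_{n,0}=\ell,\qquad X_{n,i}=\min\big\{X_{n,i-1},\,-\log P_{n,i}(A_n\mid Q_n)\big\}.
\end{align}
Thus $X_{n,i}$ measures the information left in answer $n$ once the first $i$ messages on the list are known. It is nonnegative and nonincreasing in $i$. It is also a fixed function of $(Q_n,W)$. By privacy, \emph{the distribution of each $X_{n,i}$ does not depend on the request}, although the joint distribution across databases may.

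\begin{lemma}\label{lem:point}
Let $\eta>0$ and $\gamma=K^N2^{-\eta}$. When $W_{k_i}$ is requested, the probability that it is decoded correctly and the inequality
\begin{align}\label{point}
\sum_{n=1}^NX_{n,i-1}\geq L_{k_i}-\eta+\max_nX_{n,i}
\end{align}
fails is at most $\gamma$.
\end{lemma}

\begin{proof}
Condition on $F$ and on $W_{k_1},\dots,W_{k_{i-1}}$. The queries are now fixed, and the estimate is a function $\hat w(\mathbf a)$ of the answer vector $\mathbf a=(a_1,\dots,a_N)$. We have $2^{-X_{n,i-1}}=\nu_n(A_n)$, where $\nu_n$ is the pointwise maximum of $i$ probability distributions: the uniform one and $P_{n,1},\dots,P_{n,i-1}$. Hence $\sum_a\nu_n(a)\leq K$.

Suppose that $\mathbf a$ occurs in an outcome where decoding is correct and \eqref{point} fails. In that outcome $W_{k_i}=\hat w(\mathbf a)$. Evaluating $P_{n,i}$ and $X_{n,i}$ at that outcome gives
\begin{align}
P\big((A_1,\dots,A_N)=\mathbf a,\ W_{k_i}=\hat w(\mathbf a)\big)
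&\leq2^{-L_{k_i}}\min_nP_{n,i}(a_n\mid Q_n)\label{p1}\\
&\leq2^{-L_{k_i}-\max_nX_{n,i}}\label{p2}\\
&\leq2^{-\eta}\prod_{n=1}^N\nu_n(a_n),\label{p3}
\end{align}
where \eqref{p1} holds because $W_{k_i}$ remains uniform under the conditioning, \eqref{p2} follows from the definition of $X_{n,i}$, and \eqref{p3} from the failure of \eqref{point}. Summing over these vectors $\mathbf a$ gives at most $2^{-\eta}K^N$.
\end{proof}

\subsection{Arbitrary Lengths}

\begin{lemma}\label{lem:chain}
If a private scheme has download $D=\sum_{i=1}^mL_{k_i}/N^{i-1}-\Delta$ with $\Delta>0$, then
\begin{align}\label{finite}
\sum_{i=1}^mN^{m-i}e_{k_i}\geq1-N^KK^N2^{-\Delta/2}.
\end{align}
\end{lemma}

\begin{proof}
Take $\eta=\Delta/2$. Define $\theta_m=0$ and $\theta_{i-1}=(L_{k_i}-\eta+\theta_i)/N$. Since $\sum_iN^{1-i}<2$,
\begin{align}\label{theta}
N\theta_0=\sum_{i=1}^m\frac{L_{k_i}-\eta}{N^{i-1}}>D.
\end{align}
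Let $\beta_i=\frac1N\sum_nP(X_{n,i}\geq\theta_i)$. This number does not depend on the request, and $\beta_m=1$.

Suppose that $W_{k_i}$ is requested. The event $\max_nX_{n,i}\geq\theta_i$ has probability at least $\beta_i$. By Lemma~\ref{lem:point},
\begin{align}\label{step}
P\Big(\text{no error, and }\sum_nX_{n,i-1}\geq N\theta_{i-1}\Big)\geq\beta_i-e_{k_i}-\gamma.
\end{align}
For $i\geq2$, this event requires $X_{n,i-1}\geq\theta_{i-1}$ for some $n$, so its probability is at most $N\beta_{i-1}$. For $i=1$, it is empty, because $\sum_nX_{n,0}\leq D<N\theta_0$. Therefore
\begin{align}
\beta_1\leq e_{k_1}+\gamma,\qquad\beta_i\leq N\beta_{i-1}+e_{k_i}+\gamma\quad(i\geq2).
\end{align}
Iterating gives $1\leq\sum_iN^{m-i}(e_{k_i}+\gamma)$. Finally, $\sum_iN^{m-i}\leq N^K$.
\end{proof}

Consider a list admissible in \eqref{chain}, and a sequence of schemes with lengths $\alpha L_k$ and download at most $\alpha D$, where $D<\sum_iL_{k_i}/N^{i-1}$. Then $\Delta$ grows linearly in $\alpha$, and the right side of \eqref{finite} tends to $1$. This is incompatible with $\limsup e_k\leq\eps_k$ for all $k$, which proves \eqref{chain}. If $T(\beps)<1$, the list $(1,\dots,K)$ is admissible and $D(\beps)\geq D^*$. Theorems~\ref{thm:main} and \ref{thm:sep} are now proved.

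\begin{remark}
Equal answer lengths are not essential here. Let the length of each answer be any function of the database and its query, and count a retrieval as an error if decoding fails or the total length exceeds $D$. Taking $X_{n,0}$ to be the length of answer $n$, both proofs go through unchanged. Thus Theorems~\ref{thm:main} and \ref{thm:sep} and Corollary~\ref{cor:thr} also hold when only the total download is limited.
\end{remark}

\subsection{Equal Lengths}

Use the list $(1,\dots,K)$. Let $M\geq2$ be an integer, and consider a sequence of schemes with lengths $\alpha L$, errors $\limsup e_k\leq\eps_k$, and download at most $\alpha D$, where
\begin{align}\label{assume}
D<\frac{NL}{N-1}\Big(1-\frac1M\Big).
\end{align}
Take $\eta=\sqrt\alpha$, so that $\gamma\to0$, and put $c=(\alpha L-\eta)/(N-1)$. For large $\alpha$, we have $\ell<c(1-1/M)$. The integers
\begin{align}
Z_{n,i}=\Big\lfloor\frac{c-X_{n,i}}{c-\ell}\Big\rfloor
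\end{align}
then satisfy $1=Z_{n,0}\leq Z_{n,1}\leq\dots\leq Z_{n,K}\leq M-1$. Inequality \eqref{point} is equivalent to $c-X_{n,i}\geq\sum_{n'}(c-X_{n',i-1})$ for all $n$. Hence, when $W_i$ is requested, with probability at least $1-e_i-\gamma$,
\begin{align}\label{Z}
Z_{n,i}\geq\sum_{n'=1}^NZ_{n',i-1}\qquad\text{for all }n.
\end{align}

For part (a), we use a logarithmic potential. It plays the role that the hypercube isoperimetric inequality plays for two-query codes in \cite{gkst}. Let
\begin{align}
\Psi_i=\frac1N\sum_{n=1}^N\log_NZ_{n,i}.
\end{align}
We always have $\Psi_i\geq\Psi_{i-1}$. When \eqref{Z} holds, the arithmetic--geometric mean inequality gives $\Psi_i\geq\Psi_{i-1}+1$. The mean of $\Psi_i$ does not depend on the request, so we may evaluate the $i$th increment under a request for $W_i$. This gives
\begin{align}
\log_N(M-1)\geq\E[\Psi_K]\geq\sum_{i=1}^K(1-e_i-\gamma).
\end{align}
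In the limit, $M-1\geq N^\kappa$. So \eqref{assume} is impossible for $M=\lceil N^\kappa\rceil$ when $\kappa>0$. The case $\kappa=0$ is trivial, and \eqref{kappa} follows.

For part (b), take $N=2$ and $M=2^K-1$, and index the messages so that $\eps_1\leq\dots\leq\eps_K$. Define
\begin{align}
U_{n,i}=\min\{2,(2^i-Z_{n,i})^+\},\qquad\omega_i=\tfrac12\E[U_{1,i}+U_{2,i}].
\end{align}
Then $U_{n,0}=0$, $U_{n,1}\leq1$ and $U_{n,K}=2$. When \eqref{Z} holds, $U_{n,i}\leq U_{1,i-1}+U_{2,i-1}$. Evaluating under a request for $W_i$ gives $\omega_1\leq e_1+\gamma$, and $\omega_i\leq2\omega_{i-1}+2(e_i+\gamma)$ for $i\geq2$. In the limit,
\begin{align}
2\leq2^{K-1}\eps_1+\sum_{i=2}^K2^{K-i+1}\eps_i\leq(3\cdot2^{K-1}-2)\cdot\frac1K\sum_{i=1}^K\eps_i.
\end{align}
The last step is Chebyshev's sum inequality, since the coefficients are nonincreasing and the $\eps_i$ are nondecreasing. Thus \eqref{assume} requires average error at least $1/(3\cdot2^{K-2}-1)$. This completes the proof of Theorem~\ref{thm:equal}.

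\section{Proof for Compressible Messages}\label{sec:second}

Let $\Lambda_k$ be the logarithm of the size of the type class of $W_k$, and let $\Lambda=\sum_k\Lambda_k/N^{k-1}$. The self-information of $W_k$ is $\Lambda_k$ plus the self-information of its type. There are polynomially many types, so the latter is $O(\log\alpha)$ except with probability $O(1/\alpha)$. The Berry--Esseen theorem, applied to the weighted sum of the self-informations, gives uniformly in $x$
\begin{align}\label{clt}
P\big(\Lambda>\alpha H+x\sqrt{\alpha V}\big)=1-\Phi(x)+O\Big(\frac{\log\alpha}{\sqrt\alpha}\Big).
\end{align}

\textbf{Achievability:} Let $D=\alpha H+O(\sqrt\alpha)$, and send the queries of the base scheme. Each database sends the $K$ types, using $O(\log\alpha)$ bits. It replaces $W_k$ by its index in its type class, padded to $\Lambda_k+O(1)$ bits so that all counts in Sections~\ref{sec:base} and \ref{sec:s1} are integers. An error is declared if some $\Lambda_k/\alpha$ differs from $H_k$ by more than a sufficiently small constant. This has exponentially small probability, and otherwise the new lengths are strictly decreasing.

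If the base scheme for these lengths fits within the download $D$, the databases use it. If not, they use Scheme~1 with $J=\{b\}$, where $b$ minimizes $p_b/N^{K-b}$. That scheme fits, because $\delta$ in \eqref{delta} is a continuous homogeneous function of the lengths and is positive at $(H_1,\dots,H_K)$. For a singleton group, no tag needs to be sent: the database can set $h=y+1$, which is common to all databases for requests $k<b$, and requests for $b$ with $v=0$ fail in any case.

All databases make the same choice, and the user learns it from the types. The queries are unchanged, so privacy holds. The average error is at most
\begin{align}\label{up}
\eps^*P\big(\Lambda>D-O(\log\alpha)\big)+O(1/\alpha).
\end{align}

\textbf{Converse:} Given the types, the messages are independent, uniform on their type classes, and independent of $F$. Apply Lemma~\ref{lem:chain} to the list $(1,\dots,K)$ and use $p_k\geq\eps^*N^{K-k}$. Whenever $\Lambda>D+2\log\alpha$, the conditional average error is at least $\eps^*-O(1/\alpha)$. Hence every scheme with download $D$ has average error at least
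\begin{align}\label{down}
\eps^*P(\Lambda>D+2\log\alpha)-O(1/\alpha).
\end{align}
Substituting \eqref{clt} into \eqref{up} and \eqref{down}, and inverting $\Phi$ at $1-\bar\eps/\eps^*\in(0,1)$, proves Theorem~\ref{thm:second}.

\section{Conclusion and Discussion}

We found the exact amount of decoding error needed to exceed the semantic PIR capacity with perfect privacy and fixed-length answers. The threshold depends on the priors and on the ordering of the lengths, including ties, but not on their values. Below it, the capacity of \cite{semantic} cannot be improved by any scheme. At it, the capacity jumps.

Beyond the threshold, we determined the optimal download for separated lengths, and for equal lengths at the points covered by Theorem~\ref{thm:equal}. The remaining cases are open. They will require more than \eqref{chain}: for two databases, two messages of length $L$ and $\beps=(1/3,1/3)$, that bound gives $L$, whereas the optimal download is $4L/3$.

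\end{document}
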